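\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cpx}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Sy}{\mathtt{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\af}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\lmd}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ctr}{\mathbin{\lrcorner}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\GL}{GL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The rank of the symmetric $3\times3$ determinant]
{Defective Generating Polynomials and the Rank of the
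Symmetric $3\times 3$ Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The determinant of a symmetric $3\times3$ matrix is a cubic form in six
variables. We prove that, over the complex field, its symmetric rank and
its tensor rank are both $11$, while its border ranks and its cactus rank
are $10$. Rank decompositions are given in closed form, by the Bezoutians
of the ten factorizations of a binary sextic into two cubics. The lower
bound comes from a classification: up to symmetry there is only one apolar
scheme of length $10$, and it is supported at a single point.
This sets a limit to Nie's method of generating polynomials. For this
tensor in general coordinates, and at the generic rank $10$, the equations
of the method have a solution set of the expected dimension, but every
solution is defective and singular. This accounts for a numerical failure
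that Nie reported and left unexplained.
\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be a complex vector space of finite dimension, and let
$\Sy^m(U)\subseteq U^{\otimes m}$ be the space of symmetric tensors of
order $m$. We identify such a tensor with a form of degree $m$ on $U^*$.
For $\mF\in\Sy^m(U)$, the {\it rank} $\rank(\mF)$ is the least number of
terms $u_1\otimes\cdots\otimes u_m$ with sum $\mF$. If only terms
$u^{\otimes m}$ are allowed, we get the {\it symmetric rank} (or Waring
rank) $\rank_S(\mF)$. Allowing limits gives the {\it border ranks}
$\rank_B(\mF)$ and $\rank_{SB}(\mF)$.

The apolar ideal $\Ann(\mF)$ consists of the differential operators with
constant coefficients that kill the form $\mF$. A finite subscheme $Z$ of
the projective space $\P U$ is {\it apolar} to $\mF$ if its saturated ideal
$I(Z)$ lies in $\Ann(\mF)$. The least length of such a scheme is the
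{\it cactus rank} $\rank_C(\mF)$. The reduced apolar schemes correspond to
symmetric decompositions (cf.~\cite[Lemma~1.15]{IK}).

This paper is about the tensor $\mD\in\Sy^3(\cpx^6)$ given by
\begin{equation}\label{df:D}
\mD(X)=\det X,\qquad X=X^T=(X_{ij})_{0\le i,j\le2}.
\end{equation}
It defines the secant variety of the Veronese surface. A general tensor
in $\Sy^3(\cpx^6)$ has symmetric rank $10$, by the theorem of Alexander
and Hirschowitz \cite{AH}.

\subsection{Generating polynomials}\label{ssc:gp}

We recall the method of Nie \cite{Nie} for $\mF\in\Sy^3(\cpx^6)$ and
length $r=10$. Let $x_0,\ldots,x_5$ be the coordinates, put $x_0=1$, and let
\[
\BB_0=\{1,x_1,\ldots,x_5,\,x_1^2,x_1x_2,x_1x_3,x_1x_4\},\qquad
\BB_1=(x_1\BB_0\cup\cdots\cup x_5\BB_0)\setminus\BB_0 .
\]
A matrix $G\in\cpx^{\BB_0\times\BB_1}$ encodes the tuple $\varphi[G]$ of
the polynomials
\[
\varphi[G,\af]=\sum_{x^\bt\in\BB_0}G(\bt,\af)x^\bt-x^\af
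\qquad (x^\af\in\BB_1).
\]
Multiplying by $x_i$ and then reducing by $\varphi[G]$ is an operator
$M_{x_i}(G)$ on the span of $\BB_0$. The method solves the following
linear and quadratic equations in $G$:
\begin{equation}\label{eq:nie}
\left\{\begin{array}{l}
\text{the homogenization of each $\varphi[G,\af]$ lies in $\Ann(\mF)$},\\[2pt]
M_{x_i}(G)M_{x_j}(G)=M_{x_j}(G)M_{x_i}(G)\quad(1\le i<j\le5).
\end{array}\right.
\end{equation}
A solution is a {\it consistent generating matrix}. For such $G$, the set
$\BB_0$ is a basis modulo the ideal of $\varphi[G]$
\cite[Lemma~2.8]{Nie}, so $\varphi[G]$ has ten zeros with multiplicity.
If they are distinct, they give a decomposition of $\mF$. Otherwise
$\varphi[G]$ is {\it defective}. The expected dimension of the solution
set is $60-56=4$, and the algorithms cut it by four general linear
equations. The theory in \cite{Nie} concerns general tensors. For special
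ones, a random change of coordinates is recommended in \cite[\S5.1]{Nie}.

The tensor \eqref{df:D} is the one in \cite[Example~5.5(ii)]{Nie}. Nie
found the equations ill-conditioned for $r=10$ and got no accurate
decomposition, whereas $r=11$ gave an error near $10^{-13}$. He left the
reason open.

\subsection{Existing work}

Shafiei \cite{Sha} computed the apolar ideals of symmetric determinants and
obtained $\rank_C(\mD)\ge7$. Derksen and Teitler \cite[Example~4.3]{DT}
proved
\[
\rank_S(\mD)\ge\rank_C(\mD)\ge9,
\]
which is the best earlier lower bound that we know. The bound $14$ quoted
in \cite[Example~5.5(ii)]{Nie} belongs to the determinant in nine
independent variables \cite{LT}, and does not pass to symmetric matrices.
From above, $\rank_C(\mD)\le12$ by Bernardi and Ranestad \cite{BR}. Nie's
floating point computation is evidence for $\rank_S(\mD)\le 11$.

For a general cubic in six variables, the decompositions of length $10$
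are parameterized by an open subset of a hyperk\"ahler fourfold; see Iliev
and Ranestad \cite{IR} and Ranestad and Voisin \cite{RV}. As in that work,
we record an apolar scheme by the quadrics in its ideal. Cubics in six
variables of symmetric rank $11$ were already known among reducible
forms \cite{CGV}.

Our first step uses border apolarity, due to Buczy\'nska and Buczy\'nski
\cite{BB}. The two spaces in Proposition~\ref{pro:prolong} are those of the
$(210)$ and $(120)$ tests of Conner, Harper and Landsberg \cite{CHL}, and
the reduction to Borel fixed subspaces comes from \cite{BB,CHL}. This
technique bounds border rank, so by itself it cannot give more than $10$
for $\mD$. The upper bound uses an interpolation formula for symmetric
polynomials, for which we refer to Chen and Louck \cite{CL} and to Krick,
Szanto and Valdettaro \cite{KSV}.

\subsection{Contributions}

We prove in Theorem~\ref{thm:ranks} that
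\[
\rank(\mD)=\rank_S(\mD)=11,\qquad
\rank_B(\mD)=\rank_{SB}(\mD)=\rank_C(\mD)=10 .
\]
Thus no algorithm can shorten the decomposition found in \cite{Nie}, even
with nonsymmetric terms. There are three further results.

\begin{itemize}
\item Any six distinct numbers give an explicit decomposition of $\mD$ of
length $11$ (Theorem~\ref{thm:eleven}). The same identity bounds the
symmetric rank of the $m\times m$ Hankel determinant by
$\binom{2m-1}{m}<4^m$ (Corollary~\ref{cor:hankel}). Pratt
\cite[Theorem~41]{Pra} gave the bound $\binom{3m-2}{m}<6.75^m$.

\item The apolar schemes of $\mD$ of length $10$ form one orbit of
$\GL_3$, and each is supported at a single point
(Theorem~\ref{thm:class}).

\item For $\mD$ in any coordinates, every solution of \eqref{eq:nie} has one
zero of multiplicity ten, and the Jacobian there has a kernel of dimension
at least $6$. In general coordinates, the solution set is nonempty and has
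the expected dimension $4$ (Theorem~\ref{thm:gm}). So a random change of
coordinates and the correct dimension, even together, do not ensure that
a nondefective solution exists.
\end{itemize}
None of the proofs relies on a computer calculation.

\section{Preliminaries}\label{sc:prlm}

\noindent{\bf Notation.}\,
The brackets $\spn{\cdots}$ denote a linear span. Let $R=\cpx[s,t]$, let
$R_d$ be the polynomials of degree at most $d$, and let $\Omega^1,\Omega^2$
be the polynomial $1$-forms and $2$-forms. We give $s,ds$ the bidegree
$(1,0)$ and $t,dt$ the bidegree $(0,1)$. The degree is the sum of the two
entries, and degrees add in tensor products. The {\it initial form} of a
nonzero element is its nonzero homogeneous part of lowest degree, and this
degree is its {\it order}. For a subspace $W$, the initial forms span a
space $\ini(W)$ of the same dimension. Contraction of a symmetric tensor
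with $\ell\in U^*$ is written $\ell\ctr$.

\subsection{Conics and prolongations}

From now on, $U$ is the space of quadratic forms in $x,y,z$, with its
action of $\GL_3$. Setting $(x,y,z)=(1,s,t)$ identifies $U$ with $R_2$, and
ternary quartics with $R_4$. We identify $X\in U^*$ with the symmetric
matrix of its values on the pairwise products of $1,s,t$. Then
$\mD\in\Sy^3(U)$ is homogeneous of degree $4$, and $\GL_3$ preserves the
line $\spn{\mD}$. Let
\[
E_0=\{\ell\ctr\mD:\ \ell\in U^*\}\subseteq\Sy^2(U).
\]
This is the six-dimensional span of the $2\times2$ minors. Let
$\mu:\Sy^2(U)\to R_4$ be the multiplication map. Evaluation at a point of
the plane is a matrix of rank one, so $\mu(E_0)=0$. Since $\mu$ is onto and
$21-15=6$, we have $E_0=\ker\mu$.

The {\it prolongation} of a subspace $E\subseteq U\otimes U$ is
\[
P(E)=\big(\Sy^2(U)\otimes U\big)\cap\big(U\otimes E\big).
\]
Its dimension is upper semicontinuous on each Grassmannian. If
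$E\subseteq \Sy^2(U)$, then $P(E)$ consists of the cubics whose first
derivatives lie in $E$. We write $E^T$ for the image of $E$ under the
exchange of the two factors.

\subsection{Differential forms}

Define linear maps $\pi:U\otimes U\to R\oplus\Omega^1$ and
$\Phi:U\otimes(R\oplus\Omega^1)\to\Omega^1\oplus\Omega^2$ by
\[
\pi(b\otimes c)=(bc,\ c\,db),\qquad
\Phi\big(q\otimes(w,\theta)\big)=(q\theta-w\,dq,\ dq\wedge\theta).
\]
For a subspace $N\subseteq R\oplus\Omega^1$, put
$\rho(N)=\dim\Phi(U\otimes N)$.

\begin{lemma}\label{lm:basic}
We have $P(E_0)=\spn{\mD}$ and $\ker\pi=E_0$. If
$E_0\subseteq E\subseteq U\otimes U$ and $\dim E=6+k$, then $\mD\in P(E)$ and
\begin{equation}\label{eq:Prho}
\dim P(E)\le 1+6k-\rho(\pi E).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\mD\in P(E_0)$. A cubic in $P(E_0)$ is singular at all matrices
of rank one, so it vanishes on every line joining two of them. Hence it
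vanishes on all singular matrices, and it is a multiple of $\mD$.

By Euler's formula, $\pi$ has the same kernel as the map
$b\otimes c\mapsto c\,db$ to the $1$-forms on $\cpx^3$ with cubic
coefficients. This map is $\GL_3$-equivariant. Its target has dimension
$30$ and two irreducible summands: the exact forms, and the forms killed by
the Euler vector field. Symmetric and skew tensors have nonzero images in
the first and the second summand, respectively. So the map is onto and
$\dim\ker\pi=6$. For symmetric $e$,
\begin{equation}\label{eq:pisym}
\pi(e)=\big(\mu(e),\tfrac12\,d\mu(e)\big).
\end{equation}
Therefore $\ker\pi=E_0$.

Finally, $\Phi(q\otimes\pi(b\otimes c))=c\,(q\,db-b\,dq,\ dq\wedge db)$ is
skew in $q,b$. So $1\otimes\pi$ maps $P(E)$ into the kernel of $\Phi$ on
$U\otimes\pi E$, which has dimension $6k-\rho(\pi E)$. The kernel of
$1\otimes \pi$ on $P(E)$ is $P(E_0)$. This gives \eqref{eq:Prho}.
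\end{proof}

For $q\in U$, $w\in R_4$ and a subspace $W\subseteq R_4$, let
\[
\delta(q,w)=q\,dw-2w\,dq=q^3\,d(w/q^2),\qquad J(W)=\delta(U\otimes W).
\]
Since $d\delta(q,w)=3\,dq\wedge dw$, equation \eqref{eq:pisym} gives
\begin{equation}\label{eq:Jrho}
\rho\big(\pi(\mu^{-1}W)\big)=\dim J(W).
\end{equation}
For homogeneous $q,w$ of degrees $2,4$, the form $q\,dw-2w\,dq$ on $\cpx^3$
is killed by the Euler vector field. It is thus determined by its
restriction to $x=1$. Hence $\dim J(W)$ is invariant under $\GL_3$.

\section{Decompositions of length eleven}\label{sc:upper}

Fix $m\ge1$ and distinct numbers $z_1,\ldots,z_{2m}$. In this section, $I$
runs over the $m$-element subsets of $\{1,\ldots,2m\}$. Put
\[
u_I(\af)=\prod_{i\in I}(\af-z_i),\qquad
v_I(\af)=\prod_{j\notin I}(\af-z_j),\qquad
\varrho_I=\prod_{i\in I,\,j\notin I}(z_i-z_j).
\]
The Bezoutian
\[
B_I(\af,\bt)=\frac{u_I(\af)v_I(\bt)-u_I(\bt)v_I(\af)}{\af-\bt}
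=\sum_{i,j=0}^{m-1}b^I_{ij}\,\af^i\bt^j
\]
defines a linear form $L_I(X)=\sum_{i,j}b^I_{ij}X_{ij}$ on symmetric
$m\times m$ matrices. For a function of $\af_1,\bt_1,\ldots,\af_m,\bt_m$,
let $\mathrm{Av}$ denote its average over the group of order $2^m$
generated by the exchanges $\af_a\leftrightarrow\bt_a$.

\begin{lemma}\label{lm:bez}
We have
\[
\sum_{I\ni1}\frac1{\varrho_I}\prod_{a=1}^mB_I(\af_a,\bt_a)
=(-1)^{\binom m2}\,2^{m-1}\,
\mathrm{Av}\prod_{a<b}(\af_a-\bt_b)(\bt_a-\af_b).
\]
\end{lemma}

\begin{proof}
We first recall the interpolation formula (cf.~\cite{CL,KSV})
\begin{equation}\label{eq:interp}
\sum_I\frac1{\varrho_I}\prod_{a=1}^m u_I(\af_a)v_I(\bt_a)
=\prod_{a,b=1}^m(\af_a-\bt_b).
\end{equation}
The symmetric polynomials in $\bt_1,\ldots,\bt_m$ of degree at most $m$ in
each variable form a space of dimension $\binom{2m}m$. The polynomial
$\varrho_I^{-1}\prod_av_I(\bt_a)$ equals $1$ at the point $(z_i)_{i\in I}$
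and $0$ at the points given by the other subsets. So these polynomials are
a basis, and \eqref{eq:interp} is the expansion of its right side in that
basis.

Antisymmetrize \eqref{eq:interp} in each pair $(\af_a,\bt_a)$ and divide by
$\prod_a(\af_a-\bt_a)$. This gives
\[
\sum_I\frac1{\varrho_I}\prod_aB_I(\af_a,\bt_a)
=2^m\,\mathrm{Av}\prod_{a\ne b}(\af_a-\bt_b).
\]
Replacing $I$ by its complement multiplies $B_I$ by $-1$ and $\varrho_I$ by
$(-1)^{m}$. Hence complementary sets contribute equal terms, and the lemma
follows.
\end{proof}

\begin{theorem}\label{thm:eleven}
Let $m=3$. For all distinct $z_1,\ldots,z_6$ and all symmetric $X$,
\begin{equation}\label{eq:eleven}
24\det X=(2X_{02}-2X_{11})^3-\sum_{I\ni1}\frac{L_I(X)^3}{\varrho_I}.
\end{equation}
The sum has ten terms, so $\rank_S(\mD)\le11$.
\end{theorem}

\begin{proof}
Let $\nu(\af)=(1,\af,\af^2)^T$. The matrices
\[
X_a=\tfrac12\big(\nu(\af_a)\nu(\bt_a)^T+\nu(\bt_a)\nu(\af_a)^T\big)
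\]
span the symmetric matrices as $\af_a,\bt_a$ vary. So it suffices to compare
the symmetric trilinear forms of the two sides at $(X_1,X_2,X_3)$. By the
Cauchy--Binet and Vandermonde formulas,
\[
6\,\mD(X_1,X_2,X_3)=\mathrm{Av}\prod_{a<b}(\af_a-\af_b)(\bt_a-\bt_b).
\]
Put $h_a=\af_a-\bt_a$ and
$c_{ab}=\af_a\bt_a+\af_b\bt_b-\frac12(\af_a+\bt_a)(\af_b+\bt_b)$. Then
\[
(\af_a-\af_b)(\bt_a-\bt_b)=c_{ab}+\tfrac12h_ah_b,\qquad
(\af_a-\bt_b)(\bt_a-\af_b)=c_{ab}-\tfrac12h_ah_b.
\]
The exchanges fix the $c_{ab}$ and change the signs of the $h_a$. With
$C=c_{12}c_{13}c_{23}$ and $H=(h_1h_2h_3)^2$, it follows that
\[
\mathrm{Av}\prod_{a<b}\big(c_{ab}\pm\tfrac12h_ah_b\big)=C\pm H/8 .
\]
So the left side of \eqref{eq:eleven} gives $4C+H/2$. At $X_a$, the form
$2X_{02}-2X_{11}$ equals $h_a^2$, and $L_I$ equals $B_I(\af_a,\bt_a)$.
By Lemma~\ref{lm:bez}, the right side gives $H+4(C-H/8)$, which is the same
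number.
\end{proof}

\begin{remark}
We were led to \eqref{eq:eleven} by the eleven vectors printed in
\cite[Example~5.5(ii)]{Nie}. Read as conics, ten of them have nearly the
same discriminant, and the remaining one has twice that value. If the $z_i$
are rational, then all coefficients in \eqref{eq:eleven} are rational.
\end{remark}

\begin{cor}\label{cor:hankel}
For every $m\times m$ Hankel matrix $Y=(y_{i+j})$,
\[
(-1)^{\binom m2}\,2^{m-1}\,m!\,\det Y=\sum_{I\ni1}\frac{L_I(Y)^m}{\varrho_I}.
\]
So $\det Y$ has symmetric rank at most $\binom{2m-1}{m}$.
\end{cor}

\begin{proof}
The matrices $Y_a=(\af_a^{i+j})$ span the Hankel matrices. At
$(Y_1,\ldots,Y_m)$, the multilinear form of $m!\det Y$ equals
$\prod_{a<b}(\af_a-\af_b)^2$. Apply Lemma~\ref{lm:bez} with $\bt_a=\af_a$.
\end{proof}

\section{Dimensions of prolongations}\label{sc:prolong}

\begin{prop}\label{pro:prolong}
Let $E_0\subseteq E\subseteq U\otimes U$ and $\dim E=6+k$, with
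$k\in\{3,4\}$. Then
\[
\min\{\dim P(E),\ \dim P(E^T)\}\le 3k-2 .
\]
\end{prop}

We reduce this to a short list of cases. Call a subspace of
$R\oplus\Omega^1$ {\it stable} if it is bigraded and is preserved by the
Lie derivatives along $\partial_s$, $\partial_t$ and $s\partial_t$. Let
$\tau(w,\theta)=(w,dw-\theta)$, so that $\pi(E^T)=\tau(\pi E)$.

\begin{lemma}\label{lm:stable}
If $N\subseteq R\oplus\Omega^1$ is stable of dimension $k\in\{3,4\}$, then
\[
\max\{\rho(N),\rho(\tau N)\}\ge3k+3.
\]
Moreover, $\dim J(\spn{1,s,s^2,s^3})\ge16$.
\end{lemma}

\begin{proof}
Write $w$ for $(w,0)$, $\theta$ for $(0,\theta)$, and $\widehat w$ for
$(w,\lmd\,dw)$, where $\lmd\in\cpx$ is a parameter. Let $N_0$ be the
projection of $N$ to $R$, and $N_1=N\cap\Omega^1$. Both are stable.

\smallskip\noindent{\it The list.}\,
The space $N_0$ is one of
\[
0,\quad\spn1,\quad\spn{1,s},\quad\spn{1,s,t},\quad\spn{1,s,s^2},\quad
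\spn{1,s,t,s^2},\quad\spn{1,s,s^2,s^3}.
\]
If $N_1\subseteq\cpx[s]\,ds$, it is spanned by an initial segment of
$ds,s\,ds,s^2ds,\ldots$. Otherwise, differentiating a bihomogeneous element
shows that $N_1$ contains $t\,ds$ or $dt$. In the first case, it contains
$\spn{ds,s\,ds,t\,ds}$. In the second case, it equals $\spn{ds,dt}$ or
contains $\spn{ds,dt,\theta}$, with $\theta\ne0$ bihomogeneous of degree $2$.

Lift the monomials of $N_0$ to bihomogeneous elements of $N$. The lift of
$1$ is $1$. The lifts of $s,t,s^2,s^3$ have the form $(w,\lmd_w\,dw)$. If
$N_1=0$, stability forces all $\lmd_w$ to be equal. If $N_1\neq0$, then
$ds\in N$ and we may take $\lmd_s=0$. It follows that $N$ is one of the
spaces in Table~\ref{tab}, or it contains one of the last two. On the spaces
that depend on $\lmd$, the map $\tau$ replaces $\lmd$ by $1-\lmd$. So we may
assume $\operatorname{Re}\lmd\le\frac12$.

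\begin{table}[htb]
\caption{Lower bounds for $\rho(N)$. The second column counts the
bidegrees in which $\Phi(U\otimes N)\neq0$. The next two columns list
bidegrees $(i,j)$, written $ij$, in which its dimension is at least $2$ and
at least $3$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|l|c|}\hline
$N$ & nonzero & $\ge2$ & $\ge3$ & $\rho(N)\ge$\\ \hline
$\spn{1,\widehat s,\widehat t\,}$ & 9 & 11, 21, 12 & & 12\\
$\spn{1,\widehat s,\widehat{s^2}}$ & 11 & 11 & & 12\\
$\spn{1,s,ds}$ & 8 & 21, 12 & 11 & 12\\
$\spn{1,ds,dt}$ & 9 & 11, 21, 12 & & 12\\
$\spn{1,ds,s\,ds}$ & 11 & 11 & & 12\\
$\spn{ds,s\,ds,s^2ds}$ & 12 & & & 12\\ \hline
$\spn{1,\widehat s,\widehat t,\widehat{s^2}}$ & 12 & 11, 21, 12 & & 15\\
$\spn{1,\widehat s,\widehat{s^2},\widehat{s^3}}$ & 14 & 11 & & 15\\
$\spn{1,s,ds,\widehat t\,}$ & 9 & & 11, 21, 12 & 15\\
$\spn{1,s,ds,\widehat{s^2}}$ & 11 & 21, 12 & 11 & 15\\
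$\spn{1,s,ds,dt}$ & 9 & & 11, 21, 12 & 15\\
$\spn{1,s,ds,s\,ds}$ & 11 & 21, 12 & 11 & 15\\
$\spn{1,ds,s\,ds,s^2ds}$ & 14 & 11 & & 15\\
$\spn{ds,s\,ds,s^2ds,s^3ds}$ & 15 & & & 15\\ \hline
$\spn{ds,dt,\theta}$ & 12 & 11, 21, 12 & & 15\\
$\spn{ds,s\,ds,t\,ds}$ & 10 & 11, 21, 12, 31, 22 & & 15\\ \hline
\end{tabular}
\end{table}

\smallskip\noindent{\it The entries.}\,
Let $v=w\cdot(a,\ b\frac{ds}s+c\frac{dt}t)$, with $w$ a monomial. In the
frame $s^it^jw\,(\frac{ds}s,\frac{dt}t,\frac{ds\wedge dt}{st})$,
\begin{equation}\label{eq:coord}
\Phi(s^it^j\otimes v)=(b-ia,\ \ c-ja,\ \ ic-jb).
\end{equation}
This is nonzero for $0\ne v\in\Omega^1$. For $v=\widehat w$, it is zero only
if $(i,j)$ is $\lmd$ times the bidegree of $w$. That cannot happen when
$i+j=2$ and $\deg w\le3$, nor when $w=1$ and $i+j>0$. The case $v=w$ is the
case $\lmd=0$. So in each row, $\Phi(U\otimes N)$ is nonzero in all
bidegrees of $U\otimes N$ other than $(0,0)$. This gives the second column.

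In the bidegrees $11$, $21$, $12$, formula \eqref{eq:coord} gives the
following vectors:
\[
\begin{array}{c|ccc}
v&11&21&12\\ \hline
1&(-1,-1,0)&&\\
\widehat s&(\lmd,-1,-\lmd)&(\lmd-1,-1,-\lmd)&(\lmd,-2,-2\lmd)\\
\widehat t&(-1,\lmd,\lmd)&(-2,\lmd,2\lmd)&(-1,\lmd-1,\lmd)\\
s&(0,-1,0)&(-1,-1,0)&(0,-2,0)\\
ds&(1,0,-1)&(1,0,-1)&(1,0,-2)\\
dt&(0,1,1)&(0,1,2)&(0,1,1)
\end{array}
\]
In bidegree $11$, the vectors of each of the sets $\{1,\widehat s\}$,
$\{ds,dt\}$, $\{1,s,ds\}$ are independent. In bidegrees $21$ and $12$,
those of $\{s,ds,dt\}$ are independent, and those of
$\{\widehat s,\widehat t\,\}$ and of $\{s,ds,\widehat t\,\}$ are independent
unless $\lmd=2$. In the last row of Table~\ref{tab}, all vectors have the
form $(1,0,-j)$, and two values of $j$ occur in each listed bidegree. This
verifies the table and proves the first statement.

For $N=\spn{1,\widehat s,\widehat{s^2},\widehat{s^3}}$ and $\lmd=\frac12$,
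the tensors $st\otimes\widehat s$ and $t\otimes\widehat{s^2}$ give the
independent vectors $(-\frac12,-1,-\frac12)$ and $(1,-1,-1)$ in bidegree
$21$. So $\rho(N)\ge16$, which is the second statement by \eqref{eq:Jrho}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:prolong}]
The spaces $E\supseteq E_0$ that violate the inequality form a closed
$\GL_3$-invariant subset of a Grassmannian. Suppose it is nonempty. By
Borel's fixed point theorem \cite[Theorem~10.4]{Bor}, it contains a space
$E$ fixed by the stabilizer of the flag $\spn x\subset\spn{x,y}$. Up to
scalars, this group acts by the affine substitutions generated by scalings,
translations and $t\mapsto t+cs$. These commute with $\pi$, so $\pi E$ is
stable. Lemma~\ref{lm:stable} and \eqref{eq:Prho} bound one of the two
dimensions by $1+6k-(3k+3)=3k-2$, a contradiction.
\end{proof}

\section{Apolar schemes of length ten}\label{sc:class}

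Let $W_1=\spn{1,s,t,st}\subseteq R_4$. Let $Z_1\subseteq\P U$ be the scheme
defined by the eleven quadratic equations in $q$ that express
$q^2\in W_1$. These quadrics span $(\mu^{-1}W_1)^\perp$.

\begin{theorem}\label{thm:class}
For a finite scheme $Z\subseteq\P U$ of length at most $10$, the following
are equivalent:
\begin{itemize}
\item[(i)] $Z$ is apolar to $\mD$;
\item[(ii)] $I(Z)_2\subseteq\Ann(\mD)$, that is, $E_0\subseteq I(Z)_2^\perp$;
\item[(iii)] $Z$ is a translate of $Z_1$ under $\GL_3$.
\end{itemize}
Such a scheme has length $10$, is supported at one point, and satisfies
$I(Z)_3=U^*\cdot I(Z)_2$. The orbit of $Z_1$ has dimension $4$.
\end{theorem}

\subsection{A local scheme}

We describe $Z_1$ together with a deformation that is needed in
\S\ref{sc:ranks}. Let $\cpx[\eps]$ be the ring of dual numbers, so
$\eps^2=0$. Let $Z_\eps$ be the scheme over $\cpx[\eps]$ defined by
\[
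q^2\in W_\eps:=\spn{1,\ s,\ t+3\eps s^2,\ st-2\eps s^3}.
\]

\begin{lemma}\label{lm:local}
The scheme $Z_1$ has length $10$, is supported at the point $[1]$, and
satisfies $I(Z_1)_2=(\mu^{-1}W_1)^\perp$. The scheme $Z_\eps$ is a
nontrivial flat deformation of it. For general coordinates
$x_0,\ldots,x_5$ on $U$, the set $\BB_0$ is a basis of the coordinate
algebra of $Z_1$.
\end{lemma}

\begin{proof}
If $q^2\in W_1$, then $q$ has degree at most one. The coefficients of $s^2$
and $t^2$ then show that $q$ is constant. So we work in the chart
\[
q=1+bs+ct+as^2+est+ft^2 .
\]
The equations of $Z_\eps$ are
\begin{gather*}
2a+b^2=6\eps c,\qquad 2f+c^2=0,\\
ab=-2\eps(e+bc),\qquad be+ac=ce+bf=cf=e^2+2af=0,\\
a^2=ae=ef=f^2=0 .
\end{gather*}
Eliminate $a,f$ by the first line, and put $g=e-bc/2$. The second line
becomes
\begin{equation}\label{eq:alg}
b^3=\eps(12bc+4g),\quad bg=-3\eps c^2,\quad cg=0,\quad c^3=0,\quad
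g^2=-\tfrac34b^2c^2 .
\end{equation}
The third line follows from \eqref{eq:alg}. Indeed, $ef=f^2=0$ at once, and
\[
a^2=\tfrac14b^4-3\eps b^2c=0,\qquad
ae=-\tfrac12b^2g-\tfrac14b^3c+\tfrac32\eps bc^2=0 .
\]
Give $b,c,g,\eps$ the weights $4,4,10,1$. The left sides in \eqref{eq:alg}
are then leading monomials. Their overlaps are $b^3g$, $bcg$, $bg^2$,
$c^3g$, $cg^2$. In both possible ways, the first reduces to $-3\eps b^2c^2$
and the others reduce to $0$. So \eqref{eq:alg} and $\eps^2=0$ form a
Gr\"obner basis. The algebra of $Z_\eps$ is therefore free over
$\cpx[\eps]$, with basis $g$ and $b^ic^j$ $(0\le i,j\le2)$. The deformation
is nontrivial because $2a+b^2=6\eps c\ne0$.

Now put $\eps=0$. The linear forms on $U$ restrict isomorphically onto
$\spn{1,b,c,b^2,c^2,e}$. Choose
$(x_0,\ldots,x_5)=(1,\,b+c+b^2,\,b^2,\,c^2,\,e,\,c)$. Then
\begin{gather*}
x_1^2=b^2+c^2+2bc+2b^2c,\qquad x_1x_2=b^2c,\\
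x_1x_3=bc^2+b^2c^2,\qquad x_1x_4=\tfrac12(b^2c+bc^2).
\end{gather*}
So $\BB_0$ is a basis for these coordinates, and hence for general ones.
In particular, $Z_1$ imposes ten conditions on quadrics. Thus $I(Z_1)_2$
has dimension $11$ and is spanned by the defining quadrics.
\end{proof}

\subsection{Rigidity}

\begin{lemma}\label{lm:rigid}
Let $W\subseteq R_4$ satisfy $\ini(W)=W_1$ and $\dim J(W)\le15$. Then $W$ is
a translate of $W_1$ under $\GL_3$.
\end{lemma}

\begin{proof}
Write $[a,b]_{ij}=s^it^j(a\frac{ds}s+b\frac{dt}t)$. Then
\begin{equation}\label{eq:delta}
\delta(s^it^j,s^kt^l)=[k-2i,\ l-2j]_{i+k,\,j+l}.
\end{equation}
By this formula, $J_1:=J(W_1)$ is spanned by the twelve monomial $1$-forms
of degree at most $3$, together with
\begin{equation}\label{eq:J4}
[-3,1]_{31},\qquad[1,1]_{22},\qquad[1,-3]_{13}.
\end{equation}
So $\dim J_1=15$. Since $J(\ini W)\subseteq\ini J(W)$, we get
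$\ini J(W)=J_1$. The space $W$ has a unique basis
\[
1+p_0,\qquad s+p_1,\qquad t+p_2,\qquad st+p_3
\]
in which no $p_i$ contains any of the monomials $1,s,t,st$. Here $p_3$ has
no terms of degree below $3$.

\smallskip\noindent{\it Step 1: normalization.}\,
The substitution $x\mapsto x+\af y+\bt z$ multiplies the part of degree $j$
of an element of $R_4$ by $(1+\af s+\bt t)^{4-j}$. It preserves $\ini(W)$.
It adds $3\af$ to the coefficient of $s^2$ in $p_1$, and $3\bt$ to that of
$t^2$ in $p_2$. So we may assume that these two coefficients are zero.

\smallskip\noindent{\it Step 2: four more coefficients vanish.}\,
Let $\gamma$ be the coefficient of $s^2$ in $p_2$, and $\kappa$ that of
$s^3$ in $p_3$. Give $s,t$ the weights $1,2$. The parts of lowest weight of
the elements of $W$ span
\[
W'=\spn{1,\ s,\ t+\gamma s^2,\ st+\kappa s^3},
\]
so $\dim J(W')\le\dim J(W)=15$. The space $J(W')$ is graded by weight. In
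each weight its dimension is at least that of $J_1$, because
$\ini(W')=W_1$. Hence the dimensions agree in each weight. In weight $4$,
the dimension of $J_1$ is $3$, and $J(W')$ contains
\begin{align*}
\delta(t^2,1)&=-4t\,dt,\\
\delta(st,s)&=-st\,ds-2s^2dt,\\
\delta(s^2,t+\gamma s^2)&=-4st\,ds+s^2dt-2\gamma s^3ds,\\
\delta(t,t+\gamma s^2)&=-t\,dt+2\gamma(st\,ds-s^2dt),\\
\delta(s,st+\kappa s^3)&=-st\,ds+s^2dt+\kappa s^3ds.
\end{align*}
If $\gamma\ne0$, the first four forms are independent. If $\gamma=0$ and
$\kappa\ne0$, the first three and the last are independent. So
$\gamma=\kappa=0$. Exchanging $s$ and $t$, we see that the coefficients of
$t^2$ in $p_1$ and of $t^3$ in $p_3$ vanish too.

\smallskip\noindent{\it Step 3: all $p_i$ vanish.}\,
Suppose not. Let $f_0,f_1,f_2,f_3$ be the homogeneous parts of
$p_0,p_1,p_2,p_3$ of degrees $e,e+1,e+1,e+2$, where $e$ is the least integer
for which they are not all zero. Then $1\le e\le4$. Consider
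\begin{align*}
\omega_1&=4\delta(s,f_1)-\delta(s^2,f_0),\\
\omega_2&=4\delta(t,f_2)-\delta(t^2,f_0),\\
\omega_3&=2\delta(1,f_3)+\delta(st,f_0),\\
\omega_4&=\delta(1,f_3)+\delta(s,f_2)+\delta(t,f_1),\\
\omega_5&=3\delta(s,f_3)-\delta(s^2,f_2)+\delta(st,f_1).
\end{align*}
By \eqref{eq:delta}, these expressions vanish when $(f_0,\ldots,f_3)$ is
replaced by $(1,s,t,st)$. If we substitute the basis of $W$ instead, we get
elements of $J(W)$ equal to $\omega_i$ plus terms of higher degree. Hence
every $\omega_i$ lies in $\ini J(W)=J_1$. We show that this forces all $f_i$
to be zero.

Suppose $e=1$. By Steps 1 and 2, $f_0=f_1=f_2=0$ and $f_3=as^2t+bst^2$. Then
$\omega_5=3a[0,1]_{31}+3b[-1,2]_{22}$, and \eqref{eq:J4} gives $a=b=0$.

Suppose $e=2$. Since $J_1$ is bigraded, we can treat separately the
components
\[
(f_0,f_1,f_2,f_3)=s^it^j\,(a_0,\ a_1s,\ a_2t,\ a_3st),
\qquad i+j=2,\quad i,j\ge-1 .
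\]
\begin{itemize}
\item Let $(i,j)=(3,-1)$, so $a_0=a_1=0$. Then $\omega_3=[8a_3,0]_{40}$ and
$\omega_4=[4a_3+a_2,0]_{40}$. Both must be zero, so $a_2=a_3=0$.

\item Let $(i,j)=(2,0)$. Then
\begin{align*}
\omega_1&=[4a_1+2a_0,\,0]_{40},&
\omega_2&=[8a_2-2a_0,\,4a_0-4a_2]_{22},\\
\omega_3&=[6a_3,\,2a_3-2a_0]_{31},&
\omega_4&=[3a_3+3a_1,\,a_3+a_2-2a_1]_{31}.
\end{align*}
By \eqref{eq:J4}, the first three give $-a_1=a_2=a_3=a_0/2$, and the fourth
gives $2a_3+a_2-a_1=0$. So all four coefficients vanish.

\item Let $(i,j)=(1,1)$, so $a_0=0$. Then $\omega_1=[0,4a_1]_{31}$ and
$\omega_2=[4a_2,0]_{13}$ give $a_1=a_2=0$. Now $\omega_5=[0,6a_3]_{32}$
gives $a_3=0$.
\end{itemize}
The other two components follow by exchanging $s$ and $t$.

Suppose $e\ge3$. Then $f_3=0$. All $\omega_i$ vanish, since $J_1$ is zero in
degrees above $4$. For $q\neq0$, the equation $\delta(q,w)=0$ means
$w\in\spn{q^2}$. So $\omega_3=0$ gives $f_0\in\spn{s^2t^2}$. If $e=3$, then
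$f_0=0$, and $\omega_1=\omega_2=0$ give $f_1\in\spn{s^2}$ and
$f_2\in\spn{t^2}$. As $f_1,f_2$ are homogeneous of degree $4$, they vanish.
If $e=4$, then $f_1=f_2=0$, and $\omega_1=0$ gives $f_0\in\spn{s^4}$. So
$f_0=0$.

Every case contradicts the choice of $e$. Hence $W=W_1$ after Step 1.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Clearly (i) implies (ii). By Lemma~\ref{lm:local}, (iii) implies (ii).
Assume (ii). Put $I=I(Z)$, $E=I_2^\perp$ and $W=\mu(E)$. Then
$E=\mu^{-1}W$ and $\dim E=6+k$, where $k=\dim W\le4$.

First, we determine the dimensions. Let $\ell\in U^*$ vanish at no point of
$Z$. It is a nonzerodivisor modulo $I$, so by duality
$\ell\ctr:I_3^\perp\to E$ is onto. Since
$I_3^\perp\subseteq(U^*\cdot I_2)^\perp=P(E)$, we get $\dim P(E)\ge6+k$.
On the other hand, $\dim P(E)=1$ if $k=0$, and $\dim P(E)\le6$ if $k=1$, by
Lemma~\ref{lm:basic}. If $k=2$ or $3$, then $E$ lies in a nine-dimensional
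subspace of $\Sy^2(U)$, and $\dim P(E)\le7$ by
Proposition~\ref{pro:prolong}. So $k=4$, and $Z$ has length $10$. The same
proposition gives $\dim P(E)\le10$. Therefore
\begin{equation}\label{eq:bij}
P(E)=I_3^\perp,\qquad\text{and}\qquad
\ell\ctr:P(E)\to E\ \text{ is bijective}.
\end{equation}
In particular, $I_3=U^*\cdot I_2$ and $\mD\in I_3^\perp$, which proves (i).
By \eqref{eq:Prho} and \eqref{eq:Jrho}, we also have $\dim J(W)\le15$.

Second, we move $Z$ to a general position. The closure of the orbit of $W$
in the Grassmannian contains a Borel fixed point, at which $\dim J\le15$.
The Borel fixed points are $\spn{1,s,t,s^2}$ and $\spn{1,s,s^2,s^3}$, and
Lemma~\ref{lm:stable} excludes the latter. So a general translate of $W$
maps isomorphically onto $\spn{1,s,t,s^2}$ when the other monomials are
dropped. Also, after a general translation, none of the finitely many
conics in the support of $Z$ passes through the origin $s=t=0$. Thus we may
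assume that \eqref{eq:bij} holds for the evaluation $\ell$ at the origin,
and that
\[
\ini(W)=\spn{1,s,t,h}
\]
for a nonzero quadratic form $h$ in $s,t$.

Third, we show that $h$ is not a square. Otherwise we may take $h=s^2$,
after a linear change of $s,t$. Since $\mu$ preserves degrees,
$\ini(E)=\mu^{-1}(\ini W)$. We have $\ini P(E)\subseteq P(\ini E)$. The
first space has dimension $10$, and the second has dimension at most $10$ by
Proposition~\ref{pro:prolong}. So they are equal. As
$s^{\otimes3}\in P(\ini E)$, some $T\in P(E)$ has initial form
$s^{\otimes3}$. Contraction with $\ell$ preserves degrees and kills
$s^{\otimes3}$. Hence $\ell\ctr T$ lies in the part
$\Sy^2(\spn{s^2,st,t^2})$ of degree $4$. The space $W$ has no element of
order $4$, so $\mu(\ell\ctr T)=0$. The kernel of $\mu$ in degree $4$ has
dimension $6-5=1$, and it is spanned by $\ell\ctr\mD$. By \eqref{eq:bij},
$T$ is a multiple of $\mD$. This is impossible, since $T$ has order $3$ and
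$\mD$ has order $4$.

We may therefore take $h=st$. By Lemma~\ref{lm:rigid}, a further translation
gives $W=W_1$. Then $Z\subseteq Z_1$, and both have length $10$. This proves
(iii).

It remains to find the dimension of the orbit. By Lemma~\ref{lm:local},
$Z_1$ has the same stabilizer as $W_1=x^2\spn{x^2,xy,xz,yz}$. It consists of
the elements that preserve the line $x=0$ and the pair of points $x=yz=0$.
This subgroup of $\GL_3$ has dimension $5$, so the orbit has dimension $4$.
\end{proof}

\section{Ranks and generating matrices}\label{sc:ranks}

\subsection{The ranks}

\begin{theorem}\label{thm:ranks}
Over $\cpx$, the symmetric $3\times 3$ determinant satisfies
\[
\rank(\mD)=\rank_S(\mD)=11,\qquad
\rank_B(\mD)=\rank_{SB}(\mD)=\rank_C(\mD)=10 .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:class} gives $\rank_C(\mD)=10$. Theorem~\ref{thm:eleven}
gives $\rank(\mD)\le\rank_S(\mD)\le11$. Since the generic symmetric rank
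is $10$, we have $\rank_B(\mD)\le\rank_{SB}(\mD)\le10$.

A tensor in $U^{\otimes 3}$ of rank at most $r\le10$ lies in $U\otimes E$,
for some $E$ with a basis $b_1\otimes c_1,\ldots,b_r\otimes c_r$. The
tensors $b_i\otimes b_i\otimes c_i$ are independent and lie in $P(E)$. So
$\dim P(E)\ge r$, and likewise $\dim P(E^T)\ge r$.

Suppose $\mD$ is a limit of tensors of rank at most $9$. A subsequence of
the corresponding spaces converges to a nine-dimensional space
$E\supseteq E_0$. By semicontinuity, $P(E)$ and $P(E^T)$ have dimension at
least $9$. This contradicts Proposition~\ref{pro:prolong}. So
$\rank_B(\mD)\ge10$.

Suppose $\rank(\mD)\le10$, and take $E\supseteq E_0$ as above with $r=10$.
By Proposition~\ref{pro:prolong}, we may assume $\dim P(E)\le10$, after
exchanging the $b_i$ with the $c_i$ if necessary. Then the tensors
$b_i\otimes b_i\otimes c_i$ are a basis of $P(E)$. Since $\mD\in P(E)$,
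\[
\mD=\sum_{i=1}^{10}\lmd_i\,b_i\otimes b_i\otimes c_i
\]
for some scalars $\lmd_i$. Contracting the last factor shows that $E_0$ lies
in the span of the $b_i\otimes b_i$. So the reduced scheme
$\{[b_1],\ldots,[b_{10}]\}$ satisfies Theorem~\ref{thm:class}(ii). This is a
contradiction, because $Z_1$ is not reduced.
\end{proof}

In particular, the least squares problem for $\mD$ with ten cubes has
infimum zero and no minimizer. This is the problem solved in Steps 1 and 6
of \cite[Algorithm~4.3]{Nie}. We finish with the equations solved in Step 3.

\subsection{Consistent generating matrices}

\begin{theorem}\label{thm:gm}
Let $\mF\in\Sy^3(\cpx^6)$ be the tensor $\mD$ written in any basis of $U$.
Let $\mathcal S$ be the solution set of \eqref{eq:nie}, so that $r=10$.
\begin{itemize}
\item[(i)] For every $G\in\mathcal S$, the tuple $\varphi[G]$ has exactly one
zero, of multiplicity $10$.
\item[(ii)] The set $\mathcal S$ is empty or irreducible of dimension $4$.
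It is nonempty for a general basis.
\item[(iii)] At every $G\in\mathcal S$, the Jacobian of \eqref{eq:nie} has a
kernel of dimension at least $6$. Hence, after any four linear equations are
added, the Jacobian has a kernel of dimension at least $2$ at every
solution.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $G\in\mathcal S$, the tuple $\varphi[G]$ defines a scheme $Z$ in the
chart $x_0\ne0$, and $\BB_0$ is a basis of its algebra. So $Z$ has length
$10$ and $\dim I(Z)_2=11$. The set $\BB_1$ has eleven quadratic monomials.
The homogenizations of the corresponding $\varphi[G,\af]$ are a basis of
$I(Z)_2$, and they lie in $\Ann(\mD)$. By Theorem~\ref{thm:class}, $Z$ is a
translate of $Z_1$.

(ii) Let $\mathcal O$ be the set of translates of $Z_1$ that lie in
$x_0\ne0$ and have $\BB_0$ as a basis. It is open in the orbit. For
$Z\in\mathcal O$, expressing $\BB_1$ in this basis gives a matrix $G$. The
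$M_{x_i}(G)$ are multiplication operators, so they commute. The
homogenizations of the $\varphi[G,\af]$ lie in $I(Z)\subseteq\Ann(\mD)$.
This defines a morphism $\mathcal O\to\mathcal S$, which is bijective by the
proof of (i). The orbit is irreducible of dimension $4$. For a general
basis, $Z_1\in\mathcal O$ by Lemma~\ref{lm:local}.

(iii) Let $Z\in\mathcal O$ correspond to $G$. In a flat deformation of $Z$
over $\cpx[\eps]$, the set $\BB_0$ remains a basis. We thus get a matrix
$G+\eps G'$ with commuting multiplication operators, and the assignment of
$G'$ to the deformation is linear and injective. If the ideal of the
deformation lies in $\Ann(\mD)\otimes\cpx[\eps]$, then $G+\eps G'$ solves
\eqref{eq:nie}, so $G'$ is in the kernel of the Jacobian. As $\GL_3$
preserves $\Ann(\mD)$, it suffices to find six independent deformations of
$Z_1$ with this property.

Four of them span the tangent space of the orbit. Next, consider $Z_\eps$.
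By Lemma~\ref{lm:local} and Nakayama's lemma, the forms of degree $2$, and
also those of degree $3$, map onto its algebra, which is free over
$\cpx[\eps]$. So $I(Z_\eps)_2$ and $I(Z_\eps)_3$ are free, with reductions
$I(Z_1)_2$ and $I(Z_1)_3=U^*\cdot I(Z_1)_2$. By Nakayama's lemma again, the
eleven defining quadrics generate the ideal in these degrees. As
functionals on $\Sy^2(U)$, these quadrics factor through $\mu$, so they
annihilate $E_0$. Hence $Z_\eps$ has the required property. So does its
image under the exchange of $s$ and $t$.

The torus that scales $s$ and $t$ fixes $Z_1$. The last two deformations are
nonzero weight vectors for it, of weights $(2,-1)$ and $(-1,2)$. The tangent
space of the orbit is a quotient of $\mathfrak{gl}_3$, so its weights are
among $0$, $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Therefore the six
deformations are independent.
\end{proof}

\begin{thebibliography}{99}

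\bibitem{AH}
J.~Alexander and A.~Hirschowitz.
Polynomial interpolation in several variables.
{\em J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{BR}
A.~Bernardi and K.~Ranestad.
On the cactus rank of cubic forms.
{\em J. Symbolic Comput.} 50 (2013), 291--297.

\bibitem{Bor}
A.~Borel.
{\em Linear algebraic groups}, second edition. Springer, 1991.

\bibitem{BB}
W.~Buczy\'nska and J.~Buczy\'nski.
Apolarity, border rank, and multigraded Hilbert scheme.
{\em Duke Math. J.} 170 (2021), 3659--3702.

\bibitem{CGV}
E.~Carlini, C.~Guo and E.~Ventura.
Real and complex Waring rank of reducible cubic forms.
{\em J. Pure Appl. Algebra} 220 (2016), 3692--3701.

\bibitem{CL}
W.~Y.~C.~Chen and J.~D.~Louck.
Interpolation for symmetric functions.
{\em Adv. Math.} 117 (1996), 147--156.

\bibitem{CHL}
A.~Conner, A.~Harper and J.~M.~Landsberg.
New lower bounds for matrix multiplication and $\det_3$.
{\em Forum Math. Pi} 11 (2023), e17.

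\bibitem{DT}
H.~Derksen and Z.~Teitler.
Lower bound for ranks of invariant forms.
{\em J. Pure Appl. Algebra} 219 (2015), 5429--5441. arXiv:1409.0061.

\bibitem{IK}
A.~Iarrobino and V.~Kanev.
{\em Power sums, Gorenstein algebras, and determinantal loci}.
Lecture Notes in Mathematics 1721, Springer, 1999.

\bibitem{IR}
A.~Iliev and K.~Ranestad.
K3 surfaces of genus 8 and varieties of sums of powers of cubic fourfolds.
{\em Trans. Amer. Math. Soc.} 353 (2001), 1455--1468.
Addendum: arXiv:math/0611533.

\bibitem{KSV}
T.~Krick, A.~Szanto and M.~Valdettaro.
Symmetric interpolation, exchange lemma and Sylvester sums.
{\em Comm. Algebra} 45 (2017), 3231--3250.

\bibitem{LT}
J.~M.~Landsberg and Z.~Teitler.
On the ranks and border ranks of symmetric tensors.
{\em Found. Comput. Math.} 10 (2010), 339--366.

\bibitem{Nie}
J.~Nie.
Generating polynomials and symmetric tensor decompositions.
{\em Found. Comput. Math.} 17 (2017), 423--465. arXiv:1408.5664.

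\bibitem{Pra}
K.~Pratt.
Waring rank, parameterized and exact algorithms.
{\em Proc. FOCS 2019}. arXiv:1807.06194.

\bibitem{RV}
K.~Ranestad and C.~Voisin.
Variety of power sums and divisors in the moduli space of cubic fourfolds.
{\em Doc. Math.} 22 (2017), 455--504. arXiv:1309.1899.

\bibitem{Sha}
S.~Shafiei.
Apolarity for determinants and permanents of generic symmetric matrices.
arXiv:1303.1860, 2013.

\end{thebibliography}
\end{document}
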